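# Decidability for Hoare Triples of Flat Programs with Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives two results on verifying programs with pointer arithmetic and non-nested loops, without loop invariants, against symbolic heaps with arrays and Presburger arithmetic. The first is that termination and the validity of Hoare triples, memory safety included, are decidable when the postcondition satisfies the size condition of Kimura and Tatsuta and every loop is a *sweep*. In a sweep, addresses move with constant strides, and a load and a store that move in the same direction have the same stride. Data are tested one value at a time and are changed only by unary Presburger operations whose compositions have finite order. Aliasing is unrestricted, so a loop may read its own output at a symbolic distance. The main idea is to collapse unbounded chains of copies into remainders, which leads to existential Presburger arithmetic with divisibility. The second result is a matching classification. Take a basic loop language with copying, input and table lookup, and equip it with finitely many strides, at least one nonzero, and finitely many Presburger operations and tests. Its memory safety problem is decidable exactly when these satisfy the sweep conditions.

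## 1 Introduction

Separation logic [17] is a standard basis for tools that prove memory safety. Such tools describe states by symbolic heaps and reduce a Hoare triple $\{A\}P\{B\}$ to entailments between them. To exclude buffer overflows, the symbolic heaps must contain arrays and arithmetic.

Kimura and Tatsuta [10] proved that entailment with arrays and Presburger arithmetic is decidable when no existential variable occurs in the size of an array in the succedent. We call this the *size condition*. Their stated aim was to verify programs with arrays automatically. An entailment checker leaves a large part of that task open, since every loop still needs an invariant.

This paper asks when the triple itself is decidable. The main obstacle is overlap. The loop

$$\texttt{for (i = 0; i + d <= n; i++) a[i+d] = a[i];}$$

reads its own output at a distance $d$ that is an input of the program. LZ77 decompression does this on purpose, and a string copy does it when its arguments overlap. Afterwards, cell $i$ holds the old content of cell $i\bmod d$. The inputs on which later code is safe need not be definable in Presburger arithmetic (Example 3.6).

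We consider *flat* programs, that is, programs without nested loops. Our first main theorem (Theorem 3.5) decides validity of triples and termination when every loop is a *sweep* and the postcondition satisfies the size condition. Sweeps have constant strides and restrict how data are combined (Definition 2.1), but they make no assumption on aliasing. They include the usual loops for `strlen`, `strcpy`, `memchr`, `memset`, `memmove`, reversal in place and deallocation. For a program that does nothing, the theorem gives the decidability result for arrays in [10], with one value per cell.

The procedure works backwards through the program with statements of the form "all cells in this set satisfy this test". Two facts keep this form through a loop. First, a run splits into boundedly many zones in which the flow of data is periodic. Second, the remainders of a Presburger set modulo a variable form a Presburger set, once finitely many individual remainders are supplied as parameters. Divisibility therefore never occurs under a universal quantifier, and the theorem of Bel'tyukov and Lipshitz [2, 12] applies.

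Our second main theorem (Theorem 6.1) shows that the sweep conditions are exact. We extend a basic loop language by finite sets of strides, Presburger operations and Presburger tests, with at least one nonzero stride. Memory safety is then decidable if and only if:

1. strides of the same sign are equal;
2. each operation depends on at most one argument, and all compositions of operations have finite order;
3. each test is a conjunction of tests on single values.

We also show that the size condition cannot be replaced by the condition of Brotherston, Gorogiannis and Kanovich [4]. Both conditions give decidable entailment, but theirs gives undecidable triples (Proposition 6.3).

We now discuss related work. The procedures of [4, 10, 19] concern assertions and do not analyse loops. The closest decidability result for array programs known to us is due to Alberti, Ghilardi and Sharygina [1]. Their flat programs access separate named arrays at the current value of one counter. They may compare the values at that index, but no iteration reads what another has written, so their class and ours are incomparable. Falke, Merz and Sinz [7] treat `memset` and `memcpy` as atomic array operations. Bozga and Iosif [3] and Mathur et al. [13] decide safety for classes of programs on linked structures. Other approaches avoid invariants by bounds on array sizes [16] or by induction on the whole program [5].

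Several ingredients of our proofs are borrowed. Sorting the atoms of a symbolic heap comes from [10], and the last-write function from Feautrier's dataflow analysis [8]. Divisibility is used to summarize loops in [3, 9, 11]. Our undecidability proofs use J. Robinson's definition of squaring by least common multiples [18], and a congruence argument in the style of Denef [6] and Pheidas [15]. For the particular test "two loaded values are equal", undecidability can also be derived from the recent result on word equations with length constraints [20]. Our proofs do not depend on that result.

Section 2 defines assertions, programs and sweeps. Section 3 gives the decision procedure and the first main theorem. Section 4 proves its key proposition. Section 5 encodes multiplication in loops that are not sweeps, and Section 6 derives the second main theorem. Section 7 concludes.

## 2 Flat Programs with Arrays

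### 2.1 Syntax and Semantics of Assertions

Values are integers and addresses are positive integers. A *state* $(s,h)$ consists of a store $s$, mapping variables to values, and a heap $h$, a finite partial map from addresses to values. Terms $t,u$ are linear with integer coefficients. The letters $\Pi,\theta,G$ denote formulas of Presburger arithmetic over $\mathbb Z$. Recall that each such formula is effectively equivalent to a Boolean combination of linear inequalities and congruences with constant moduli.

Symbolic heaps are given by

$$\phi ::= \exists\vec y\,(\Pi\land\Sigma),\qquad \Sigma ::= \mathrm{Emp}\mid t\mapsto u\mid \mathrm{Arr}_G(t,u)\mid \Sigma*\Sigma .$$

The formula $\mathrm{Emp}$ describes the empty heap, $t\mapsto u$ a single cell, and $*$ a disjoint union. The formula $\mathrm{Arr}_G(t,u)$ says that $t\le u$, that $\mathrm{Dom}(h)=[t,u]$, and that the content $v$ of every cell satisfies $G(v)$. The test $G$ may have other free variables, but it cannot refer to the address of the cell. We omit $G$ when it is true, which gives the array predicate of [10]. For example, $\mathrm{Arr}_{v\ne0}(x,y)*(y+1)\mapsto0$ is a nonempty C string.

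An *assertion* is $\mathrm{True}$ or a finite disjunction of symbolic heaps. It satisfies the *size condition* if, in each disjunct $\exists\vec y\,(\Pi\land\Sigma)$, every array has the form $\mathrm{Arr}_G(t,t+u)$ where neither $u$ nor $G$ contains a variable of $\vec y$.

### 2.2 Syntax and Semantics of Programs

Flat programs are given by

$$\begin{aligned}P ::={}& x=t\mid x={?}\mid x={*t}\mid {*t}=u\mid x=\mathtt{malloc}(t)\mid \mathtt{free}(t)\\ &\mid \mathtt{assume}(\Pi)\mid P;P\mid \mathtt{if}\,(\Pi)\,P\ \mathtt{else}\ P\mid L .\end{aligned}$$

The command $x={?}$ chooses any value, and $\mathtt{assume}(\Pi)$ discards the run if $\Pi$ is false. The command $\mathtt{free}(t)$ releases one cell. The command $\mathtt{malloc}(t)$ may return $0$. If $t\ge1$, it may instead allocate any block of $t$ unused addresses, with any contents, and return the first address. Loads, stores and frees are called *accesses*. An access to an unallocated address is a *fault*.

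A loop $L$ has the form

$$\mathtt{loop}\ \{\ \mathtt{if}\,(\theta_0)\ a_0;\ \dots;\ \mathtt{if}\,(\theta_{m-1})\ a_{m-1};\ \ \vec x\mathrel{+}=\vec k\ \}$$

with $m\ge1$ and integer constants $\vec k$. Some variables are designated as *registers* $r$ of the loop, and the others are its *index variables*. The variables $\vec x$ are index variables. An index variable that does not change is a *parameter*. Each action $a_j$ is one of

$$r={*t},\quad {*t}=r,\quad \mathtt{free}(t),\quad r=t,\quad r={?},\quad r=f(r_1,\dots,r_n),\quad \mathtt{check}(G(r_1,\dots,r_n)).$$

The guards $\theta_j$ and the terms $t$ contain only index variables. An *operation* $f$ is a total Presburger-definable function without parameters. A *test* $G$ may contain parameters besides the displayed registers. A $\mathtt{check}$ leaves the loop at once if its test is false. We write $\mathtt{exit}$ for a one-register check that always fails, and we omit true guards.

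The designation of registers is local to the loop. Hence a value loaded in one loop can serve as an address or a bound later in the program.

For a term or formula over index variables, $t[i]$ and $\theta[i]$ denote its value in iteration $i=0,1,\dots$, expressed by $i$ and the initial store. We have $t[i]=t+ci$ for a constant $c$. This constant is the *stride* of an access at $t$.

A triple $\{A\}P\{B\}$ is *valid* if no run from a state satisfying $A$ faults, and every such run that terminates ends in a state satisfying $B$. Memory safety is the case $B=\mathrm{True}$.

### 2.3 Sweeps

A function $g:\mathbb Z\to\mathbb Z$ has *finite order* if $g^a=g^b$ for some $a<b$. In that case some positive power of $g$ is idempotent.

**Definition 2.1.** A loop is a *sweep* if the following hold.

- **(S1)** If a load and a store have strides of the same sign, these strides are equal.
- **(S2)** Its operations are unary, and every composition of them has finite order.
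- **(S3)** Each of its tests involves one register.

Condition (S2) holds if each operation is unary and either has finite range or differs from the identity at finitely many points. This covers copying, lookup in a fixed table and case conversion. Our procedure assumes (S2) and does not have to recognize it.

**Example 2.2.** The following sweeps copy a string, reverse an array, read a line and release an array.

```
loop { r = *x; *y = r; check(r != 0); x += 1; y += 1 }
loop { if (x >= y) exit; r = *x; r' = *y; *x = r'; *y = r; x += 1; y += -1 }
loop { r = ?; check(r != 10); *x = r; x += 1 }
loop { if (x > y) exit; free(x); x += 1 }
```

## 3 Decision Procedure for Triples

This section translates a triple into a constraint that describes exactly the initial states on which it fails. All constructions are effective.

### 3.1 Constraints

Let $X$ be a set of integers defined by a Presburger formula, possibly with further free variables. We use two atoms about the heap:

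- $\mathrm{All}(X,G)$: every $a\in X$ is allocated and satisfies $G(h(a))$;
- $\mathrm{Free}(X)$: no $a\in X$ is allocated.

A *constraint* is built by $\land$, $\lor$ and $\exists$ from these atoms, Presburger formulas, and divisibilities $t\mid u$. Every constraint is equivalent to a finite disjunction of constraints

$$\exists\vec z\,\Bigl(\delta\land \mathrm{Free}(X_0)\land\bigwedge_{k=1}^{n}\mathrm{All}(X_k,G_k)\Bigr),\tag{1}$$

where $\delta$ is a conjunction of Presburger formulas and divisibilities. Given (1) and a Presburger set $I$, define the Presburger formula

$$\mathrm{Fill}(I)\ :=\ \forall a\in I\ \exists v\ \bigwedge_{k=1}^n\bigl(a\in X_k\to G_k(v)\bigr).$$

We use the following theorem of Bel'tyukov and Lipshitz [2, 12]: the existential theory of the integers with $0$, $1$, addition, order and divisibility is decidable.

**Lemma 3.1.** *Satisfiability of constraints is decidable.*

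*Proof.* In (1), put $X=X_1\cup\dots\cup X_n$. For given values of the variables, a suitable heap exists exactly when $X$ is a bounded set of positive integers, $X\cap X_0=\emptyset$, and $\mathrm{Fill}(X)$ holds. This is a Presburger condition. Eliminating its quantifiers and those in $\delta$ leaves an existential sentence with divisibility. ∎

The negations of the two atoms are constraints:

$$\begin{aligned}\neg\mathrm{All}(X,G)&\equiv\exists a\,\bigl(a\in X\land(\mathrm{Free}(\{a\})\lor\mathrm{All}(\{a\},\neg G))\bigr),\\ \neg\mathrm{Free}(X)&\equiv\exists a\,\bigl(a\in X\land\mathrm{All}(\{a\},\mathrm{True})\bigr).\end{aligned}$$

### 3.2 Translation of Assertions

**Lemma 3.2.** *(1) Every assertion is equivalent to a constraint. (2) If $B$ satisfies the size condition, then $\neg B$ is equivalent to a constraint.*

*Proof.* (1) A Presburger formula says that the intervals occupied by the points-to and array atoms are nonempty and disjoint. Add an $\mathrm{All}$ atom for each interval, and a $\mathrm{Free}$ atom for the complement of their union.

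(2) As in [10], a symbolic heap is the disjunction, over all orderings of its atoms, of the statements that it holds with its atoms placed in that order in memory. It suffices to negate one such statement.

Let the ordered symbolic heap be $\exists\vec y\,(\Pi\land\sigma_1*\dots*\sigma_k)$. Each $\sigma_j$ is $\mathrm{Arr}_{G_j}(t_j,t_j+n_j)$ or $t_j\mapsto u_j$. In the second case put $n_j=0$ and $G_j=\mathrm{True}$. Starting from $e_0=0$, define:

- $b_j$ as the least allocated address above $e_{j-1}$, or $e_{j-1}+1$ if there is none;
- $e_j=b_j+n_j$;
- $c_j=h(b_j)$, or $0$ if $b_j$ is unallocated.

By the size condition, these numbers do not depend on $\vec y$. They are total functions of the state, and their graphs are constraints. For example, $b_j$ is characterized by

$$\bigl(b_j>e_{j-1}\land\mathrm{All}(\{b_j\},\mathrm{True})\land\mathrm{Free}((e_{j-1},b_j))\bigr)\lor\bigl(b_j=e_{j-1}+1\land\mathrm{Free}((e_{j-1},\infty))\bigr).$$

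If the atoms cover the heap in the given order, then $t_j=b_j$ by induction on $j$. So the ordered statement holds exactly when

- $n_j\ge0$ and $\mathrm{All}([b_j,e_j],G_j)$ hold for all $j$;
- $\mathrm{Free}((e_k,\infty))$ holds; and
- some $\vec y$ satisfies $\Pi$, all equations $t_j=b_j$, and $u_j=c_j$ for the points-to atoms.

The last item is a Presburger formula. Thus the negation of this conjunction is a constraint. Conjoin it with the graphs of $b_j,e_j,c_j$ and quantify these numbers existentially. ∎

### 3.3 Translation of Programs

Let $\mathrm{Pre}(P,\Phi)$ be the set of states from which some run of $P$ terminates in a state satisfying $\Phi$. Let $\mathrm{Err}(P)$ be the set of states from which some run faults, and $\mathrm{Inf}(P)$ the set from which some run is infinite.

**Proposition 3.3 (Translation of Sweeps).** *For a sweep $L$ and a constraint $\Phi$, one can compute constraints that define $\mathrm{Pre}(L,\Phi)$, $\mathrm{Err}(L)$ and $\mathrm{Inf}(L)$.*

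Section 4 proves this proposition.

**Lemma 3.4.** *The same holds for every flat program all of whose loops are sweeps.*

*Proof.* We use induction on the program. Since $\mathrm{Pre}$ distributes over disjunction, let $\Phi$ have the form (1), with $\vec z$ fresh. For basic commands, $\mathrm{Pre}$ is obtained as follows.

- For $x=t$, $x={?}$ and $\mathtt{assume}(\Pi)$, take $\Phi[x:=t]$, $\exists x\,\Phi$ and $\Pi\land\Phi$, respectively.
- For $x={*t}$, take $\exists x'\,(\mathrm{All}(\{t\},v=x')\land\Phi[x:=x'])$.
- For ${*t}=u$, require $t$ to be allocated. Replace each $\mathrm{All}(X_k,G_k)$ by $\mathrm{All}(X_k\setminus\{t\},G_k)\land(t\in X_k\to G_k(u))$.
- For $\mathtt{free}(t)$, require $t$ to be allocated and outside $X_1,\dots,X_n$. Replace $X_0$ by $X_0\setminus\{t\}$.
- For $x=\mathtt{malloc}(t)$, one disjunct is $\Phi[x:=0]$. For the other, rename $x$ in $\Phi$ to a new existential variable $x'$ and put $I=[x',x'+t-1]$. Add $x'\ge1$, $t\ge1$, $I\cap X_0=\emptyset$ and $\mathrm{Fill}(I)$ to $\delta$. In the heap atoms, replace $X_0$ by $X_0\cup I$ and the other $X_k$ by $X_k\setminus I$.

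For an access at $t$, $\mathrm{Err}$ is $\mathrm{Free}(\{t\})$. The other basic commands do not fault, and no basic command has an infinite run. A conditional gives the disjunction of its two guarded branches. Finally,

$$\mathrm{Pre}(P;Q,\Phi)=\mathrm{Pre}(P,\mathrm{Pre}(Q,\Phi)),\qquad \mathrm{Err}(P;Q)=\mathrm{Err}(P)\lor\mathrm{Pre}(P,\mathrm{Err}(Q)),$$

and $\mathrm{Inf}$ obeys the same equation as $\mathrm{Err}$. ∎

### 3.4 Decidability Theorem

**Theorem 3.5 (Decidability of Triples).** *Let $P$ be a flat program all of whose loops are sweeps, let $A$ be any assertion, and let $B$ satisfy the size condition. It is decidable whether $\{A\}P\{B\}$ is valid, and whether $P$ has an infinite run from a state satisfying $A$.*

*Proof.* The triple is invalid exactly when $A\land(\mathrm{Err}(P)\lor\mathrm{Pre}(P,\neg B))$ is satisfiable. An infinite run exists exactly when $A\land\mathrm{Inf}(P)$ is satisfiable. These are constraints by Lemmas 3.2 and 3.4, so Lemma 3.1 applies. ∎

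Entailment is the case $P=\mathtt{assume}(\mathrm{True})$. The setting of [10], where values are natural numbers, is recovered by requiring all variables and the array contents in $A$ to be nonnegative.

**Example 3.6.** Consider the precondition

$$1\le d\le n\ \land\ 0\le l\le n\ \land\ a\mapsto0*\mathrm{Arr}_{v\ne0}(a+1,a+n)$$

and an overlapping copy followed by a search for a zero:

```
i = 0;   loop { if (i+d > n) exit; r = *(a+i); *(a+i+d) = r; i += 1 };
x = a+l; loop { r = *x; check(r != 0); x += 1 }
```

The search faults exactly when $\mathrm{All}([a+l,a+n],v\ne0)$ holds after the copy. Before the copy, this amounts to

$$\exists w\,\bigl(d\mid w\ \land\ w\le l<w+d\ \land\ \mathrm{All}(X,v\ne0)\bigr),$$

where $X=\{a+j : 0\le j<d,\ \text{and } w+j\in[l,n]\text{ or }w+j+d\in[l,n]\}$. This agrees with the precondition exactly when $a\notin X$, that is, when $w<l$ and $w+d>n$. So the program is safe exactly when $[l,n]$ contains a multiple of $d$. For $l=n$ this says $d\mid n$, which Presburger arithmetic cannot express.

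**Remark 3.7.** The theorem also decides specifications such as "the target equals the old source". Choose an index by $i={?}$, save the source cell before the loop, and fault afterwards if the target cell differs. In a general program, it suffices to supply invariants satisfying the size condition for the loops that are not sweeps. Cutting the program at these loops leaves finitely many triples covered by the theorem.

## 4 Correctness of the Translation of Sweeps

This section proves Proposition 3.3. We first show how to take remainders of sets. We then describe the flow of data in a sweep and collapse it.

### 4.1 Tame Sets

Fix a tuple $\vec p$ of integer variables. Let $x\bmod y$ be the remainder in $[0,y)$ if $y\ge1$, and $0$ otherwise. A function of $\vec p$ is *tame* if it is composed from total Presburger-definable functions and $\bmod$. A set depending on $\vec p$ is *tame* if it has the form $\{y:\psi(y,\vec g(\vec p))\}$, where $\psi$ is a Presburger formula and $\vec g$ is a tuple of tame functions. Note that $\bmod$ is never applied to $y$.

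Any set, or function of $\vec p$, that is Presburger-definable from finitely many tame sets and functions is again tame. Moreover, for $y\ge1$ we have $z=x\bmod y$ exactly when $0\le z<y$ and $y\mid x-z$. Hence the graph of a tame function is a constraint. We may therefore use tame sets in constraints, by naming the values of $\vec g$ with existential variables.

**Lemma 4.1.** *If $Y\subseteq\mathbb N$ is a tame set and $D\ge1$ is a tame function, then $\{y\bmod D:y\in Y\}$ is effectively tame.*

*Proof.* Write $Y=\{y:\psi(y,\vec g)\}$ with $\psi$ quantifier-free. Suppose that $\psi$ has $e$ inequalities and that its moduli divide $\mu\ge1$. Call $y\in Y$ a *start* if $y-\mu\notin Y$.

At a start, some inequality has different truth values at $y-\mu$ and $y$. For each inequality this happens for at most $\mu$ values of $y$. So there are at most $e\mu$ starts. Let $a_j$ be the $j$-th smallest, or $0$ if there is none, and put $w_j=a_j-(a_j\bmod D)$. These functions are tame. We claim that the required set is

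$$\Bigl\{x : 0\le x<D\ \land\bigvee_{1\le j\le e\mu}\ \bigvee_{0\le k\le\mu} w_j+x+kD\in Y\Bigr\}.$$

Each member of this set is a remainder of an element of $Y$, because $D\mid w_j$.

Conversely, let $y\in Y$ and $x=y\bmod D$. Since $Y\subseteq\mathbb N$, there is a start $a_j$ such that the whole progression $a_j,a_j+\mu,\dots,y$ lies in $Y$. Subtracting a multiple of $\mu D$ from $y$ gives an element $y'$ of this progression with $y'<a_j+\mu D$. Then $y'\equiv x\pmod D$ and $0\le y'-w_j<(\mu+1)D$. Hence $y'=w_j+x+kD$ with $0\le k\le\mu$. ∎

### 4.2 Zones

Fix a sweep with $m$ instructions and a *horizon* $T$, which is a variable or $\infty$. Let $\vec p$ include the program variables, standing for their initial values, and $T$ if it is a variable.

An *event* is a number $\tau=mi+j$ with $0\le\tau<T$ and $0\le j<m$. It stands for instruction $j$ in iteration $i$. It is *active* if $\theta_j[i]$ holds.

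A load reads a cell, while a store, operation or test reads one register. A store writes a cell, while an action of the form $r=\cdots$ writes a register. We say that $\tau'$ *feeds* $\tau$ if both are active, $\tau'<\tau$, and $\tau'$ writes the cell or register that $\tau$ reads. The *parent* $\pi(\tau)$ is the last event that feeds $\tau$, if there is one. A *root* is an active event that is not a free and has no parent.

All these notions are Presburger-definable from $\vec p$, since guards and addresses do not depend on data. Below, "$\pi^k(\tau)\in J$" includes the statement that $\pi^k(\tau)$ is defined.

**Lemma 4.2.** *One can compute constants $K$ and $M$, with $m\mid M$, and Presburger definitions of consecutive, possibly empty intervals $J_1,\dots,J_K$ that partition the events, with the following property. For every value of $\vec p$, every $J=J_k$ and every residue $\rho$ modulo $M$, there is $d_\rho\in\{1,2,\dots,\infty\}$ such that all $\tau\in J$ with $\tau\equiv\rho$ satisfy*

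$$\pi(\tau)\in J\iff\tau-d_\rho\in J,\qquad\text{and in that case }\ \pi(\tau)=\tau-d_\rho .$$

We call these intervals *zones*.

*Proof.* Eliminate quantifiers from the formulas $\theta_j[i]$. Let $M_0\ge1$ be a common multiple of their moduli, and put $M=mM_0$. Let $\Lambda$ consist of the linear forms that these formulas compare with zero, together with the differences $t[i]-t'[i]$ of load addresses $t$ and store addresses $t'$.

Each form in $\Lambda$ is monotone in $i$, so its sign in $\{-,0,+\}$ changes at most twice. Cut the events between two iterations whenever some sign changes. This gives at most $K=2|\Lambda|+1$ intervals. The $k$-th interval is Presburger-definable because $K$ is a constant.

Fix a zone $J$. We claim that, for $\tau',\tau\in J$, whether $\tau'$ feeds $\tau$ depends only on $\tau\bmod M$ and $\tau-\tau'$.

Suppose that $\tau'$ feeds $\tau$, and that shifting both by a nonzero multiple of $M$ keeps them in $J$. Then $J$ meets at least two iterations. The shift preserves the instructions. It also preserves activity, since the signs are constant on $J$ and the congruences have period $M_0$. This proves the claim for registers.

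Now let $\tau$ be a load at $t$ with stride $c$ in iteration $i$, and $\tau'$ a store at $t'$ with stride $c'$ in iteration $i'\le i$. Put $\Delta=t-t'$. From $t[i]=t'[i']$ we get

$$\Delta[i]=-c'(i-i'),\qquad \Delta[i']=-c\,(i-i').$$

These two numbers have the same sign. If $i'<i$, then $c$ and $c'$ have the same sign, so $c=c'$ by (S1). If $i'=i$, then $\Delta$ vanishes throughout $J$, so its slope $c-c'$ is zero. In both cases the shift moves the two addresses equally. The claim follows.

Let $d_\rho$ be the least difference $\tau-\tau'$ over the feeding pairs in $J$ with $\tau\equiv\rho$, or $\infty$ if there is no such pair. Take $\tau\in J$ with $\tau\equiv\rho$. If $\tau-d_\rho\in J$, then this event feeds $\tau$ by the claim, and no later event does by minimality. Conversely, if $\pi(\tau)\in J$, then $\pi(\tau)\le\tau-d_\rho<\tau$, so $\tau-d_\rho\in J$. ∎

### 4.3 Collapse of Dependence Chains

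Let $f_j$ be the operation of instruction $j$, or the identity if it has none. A *valuation* assigns an integer $\mathrm{val}(\tau)$ to each active event that is not a free, so that

$$\mathrm{val}(\tau)=f_{\tau\bmod m}(\mathrm{val}(\pi(\tau)))$$

whenever $\tau$ has a parent. A *demand* $(Y,G)$ consists of a tame set $Y$ of such events and a Presburger test $G(v)$ with parameters among $\vec p$. It is *met* if $G(\mathrm{val}(\tau))$ holds for all $\tau\in Y$. Two finite lists of demands are *equivalent* if, for every value of $\vec p$, they are met by the same valuations.

**Lemma 4.3 (Collapse).** *Every finite list of demands is effectively equivalent to one whose sets contain only roots.*

*Proof.* Find $N\ge1$ such that $g^N$ is idempotent for every composition $g$ of at most $M$ of the functions $f_j$. Such an $N$ exists by (S2). It can be found by search, since idempotence is a Presburger sentence. Put $q=N\cdot M!$. We use two transformations that preserve equivalence.

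*Step.* Replace each $(Y,G)$ by its restriction to the roots, together with the demands $(\pi(Y_j),G\circ f_j)$ for $0\le j<m$. Here $Y_j$ is the set of non-roots in $Y$ with instruction $j$. All these sets are tame.

*Jump in a zone $J$.* Let $b=\min J$, or $0$ if $J$ is empty. Call $\tau\in J$ *cyclic* if $\pi^q(\tau)\in J$ and $\pi^\ell(\tau)\equiv\tau\pmod M$ for some $1\le\ell\le M$.

Suppose that the residue class $\rho$ contains a cyclic event $\tau$. By Lemma 4.2, the residues of $\tau,\pi(\tau),\dots,\pi^q(\tau)$ are determined by $\rho$, and they repeat with period $\ell$. Therefore:

- the number $D_\rho=\tau-\pi^q(\tau)$ is the same for all cyclic events in the class, and it is a positive multiple of $M$;
- the composition $e$ of the operations along these $q$ steps has the form $g^{q/\ell}$, where $g$ has $\ell$ factors, so $e$ is idempotent.

By Lemma 4.2 again, every $\tau'\in J$ in the class $\rho$ satisfies

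$$\pi^q(\tau')\in J\iff\tau'-D_\rho\in J.\tag{2}$$

In that case $\pi^q(\tau')=\tau'-D_\rho$, reached through the same instructions. For cyclic $\tau$, put

$$\hat\tau=b+((\tau-b)\bmod D_\rho).$$

Then $\hat\tau=\pi^{kq}(\tau)$ for some $k\ge1$. Hence $\mathrm{val}(\tau)=e^k(\mathrm{val}(\hat\tau))=e(\mathrm{val}(\hat\tau))$.

The jump splits the cyclic events of each demand $(Y,G)$ according to $\rho$ and their sequence of $q$ instructions. There is a fixed finite number of parts. It replaces each part $C$ by the demand $(\{\hat\tau:\tau\in C\},G\circ e)$ and keeps the rest of $Y$. Both $b$ and $D_\rho$ are Presburger-definable from $\vec p$, if we put $D_\rho=1$ for classes without cyclic events. So the new sets are tame by Lemma 4.1.

We now treat the zones from last to first. For each zone $J$ we perform $M$ steps, one jump in $J$, and $q$ further steps. Assume that beforehand every demanded event is a root or lies in or before $J$. We show that afterwards each is a root or lies before $J$.

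Both transformations keep roots and never move an event forward. Suppose that a demanded non-root $\tau$ is still in $J$ after the first $M$ steps. Its residue has been obtained by $M$ applications of the partial map $\rho\mapsto\rho-d_\rho$ on $M$ residues. So this residue lies on a cycle of that map.

If $\pi^q(\tau)\in J$, then $\tau$ is therefore cyclic. The jump replaces it by $\hat\tau<b+D_\rho$, for which $\pi^q(\hat\tau)\in J$ fails by (2). Otherwise the jump leaves $\tau$ unchanged. In either case the last $q$ steps reach a root or leave $J$.

Once the earliest zone has been treated, only roots remain. ∎

### 4.4 Proof of Proposition 3.3

Consider the execution of the events below $T$ in which the outcomes of checks are ignored. Let $U$, $W$ and $F$ be the sets of addresses that its active events access, store to and free, respectively. These are Presburger sets.

This execution is free of faults exactly when $\mathrm{All}(U,\mathrm{True})$ holds initially and no address is accessed after it has been freed. Call this constraint $\mathrm{Safe}(T)$. If it holds, and values are chosen for the actions $r={?}$, then the values loaded, stored, assigned and tested form a valuation. For $T'\le T$, the statement "all active checks below $T'$ succeed" is a list of demands, one for each check instruction. Call this list $\mathrm{Pass}(T')$.

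Each of the three sets to be defined is described by the existence of choices for $r={?}$ that satisfy the following conditions.

**Infinite runs.** Take $T=\infty$ and require $\mathrm{Safe}(T)$ and $\mathrm{Pass}(T)$.

**Faults.** For some $T\ge0$, require $\mathrm{Safe}(T)$ and $\mathrm{Pass}(T)$. Require also that the instruction at position $T$ is an access with a true guard, at an address that is initially unallocated or belongs to $F$.

**Termination in $\Phi$.** Let $\Phi$ have the form (1). Rename each of its free variables $x$ to $x'$, standing for the final value. Include these variables and $\vec z$ in $\vec p$ and quantify them existentially. For some $T\ge1$, require $\mathrm{Safe}(T)$ and $\mathrm{Pass}(T-1)$. Require that $T-1$ is an active check, and add the demand that it fails. The final state satisfies the body of (1) exactly when the following hold.

- The formula $\delta$ holds, and $x'=x[\lfloor(T-1)/m\rfloor]$ for each index variable $x$.
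- For each register $r$, the last active event that writes $r$ has value $r'$. This is a demand. If there is no such event, then $r'=r$.
- $\mathrm{Free}(X_0\setminus F)$ holds initially.
- For each $k\ge1$, we have $X_k\cap F=\emptyset$, and $\mathrm{All}(X_k\setminus W,G_k)$ holds initially. Moreover the demand $(Y,G_k)$ is met, where $Y$ is the set of last stores to addresses in $X_k\cap W$.

In each of the three cases we have a constraint on the initial state and a list of demands. By Lemma 4.3 we may assume that the demands concern only roots. After splitting, each concerns a single instruction $j$. We remove a demand $(Y,G)$ as follows.

- For a load at $t$, it says that $\mathrm{All}(\{t[i]:mi+j\in Y\},G)$ holds initially.
- For $r=t$, it says $\forall i\,(mi+j\in Y\to G(t[i]))$.
- For an action that reads a register $r$, a root reads the initial value of $r$. The demand says $Y=\emptyset\lor G(f_j(r))$.
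- The demands $(Y_k,H_k)$ on actions $r={?}$ are treated together. The choices at different events are independent and occur in no other remaining condition. So suitable choices exist exactly when $\forall\tau\,\exists v\,\bigwedge_k(\tau\in Y_k\to H_k(v))$.

The result consists of a constraint together with heap atoms and Presburger formulas whose parameters are tame functions of $\vec p$. By Section 4.1 it is a constraint. ∎

## 5 Loops beyond Sweeps

This section shows how multiplication arises when a sweep condition fails.

### 5.1 Loop Languages

A *table* is a unary Presburger-definable function with finite range. Let $S$ be a nonempty finite set of nonzero integers. Let $\mathcal F$ and $\mathcal R$ be finite sets of Presburger-definable total operations and relations on $\mathbb Z$, of positive arities. The language $\mathcal L(S,\mathcal F,\mathcal R)$ consists of the flat programs in whose loops

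- every access has a stride in $S\cup\{0\}$;
- every operation is the identity, a table, or a member of $\mathcal F$;
- every test is a one-register test or a member of $\mathcal R$.

Fix such a language. A relation on $\vec x$ is *programmable* if some program of the language never faults, preserves $\vec x$, and has a terminating run exactly from the states where the relation holds. Auxiliary variables are always fresh. Programmable relations include the Presburger relations and are closed under conjunction and existential quantification.

Choose $c\in S$, and let $a[i]$ denote the cell at address $a+ci$. An array $a[0..n]$ is obtained by allocating $|c|n+1$ cells, assuming success, and letting $a$ point to the appropriate end. We write "for $i=l..u$ do $\beta$" for

$$i=l;\ \mathtt{loop}\,\{\mathtt{if}\,(i>u)\ \mathtt{exit};\ \beta;\ i\mathrel{+}=1\};\ \mathtt{assume}(i>u).$$

A failed check in $\beta$ thus discards the run.

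**Lemma 5.1.** *The relation $d\mid n$, for $d\ge1$ and $n\ge0$, is programmable.*

*Proof.* Let $\mathrm{Mark}(a,d,n)$ be the program that allocates $a[0..n+d]$, fills it with $0$, sets $a[0]=1$, and runs "for $i=0..n$ do $a[i+d]=a[i]$". Afterwards, for $0\le i\le n$, the cell $a[i]$ holds $1$ if $d\mid i$ and $0$ otherwise. Load $a[n]$ and assume that it is $1$. ∎

**Lemma 5.2.** *If multiplication or squaring of positive integers is programmable, then validity of triples $\{\mathrm{Emp}\}P\{\mathrm{True}\}$ is undecidable for the language.*

*Proof.* Squaring gives multiplication by $(x+y)^2=x^2+2xy+y^2$. So the set of positive solutions of any polynomial equation is effectively programmable. Append $x={*0}$ to its program. The result is memory safe exactly when there is no solution. Solvability of polynomial equations in positive integers is undecidable [14]. ∎

### 5.2 Tests and Operations

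A relation is a *product* if it has the form $A_1\times\dots\times A_n$.

**Lemma 5.3.** *If some relation in $\mathcal R$ is not a product, or some operation in $\mathcal F$ depends on two or more arguments, then squaring is programmable.*

*Proof.* We first show that loops can check a relation $R$ that is not a product. Only the case of an operation $f$ needs an argument.

Applying $f$ and then a one-register test checks any fibre $f^{-1}(z)$ or its complement. Suppose that all these sets are products. If a nonempty fibre had two proper factors, its complement would project onto $\mathbb Z$ in every coordinate. Being a product, the complement would then be $\mathbb Z^n$, which is impossible. As $f$ is not constant, each nonempty fibre thus restricts exactly one coordinate. Distinct fibres are disjoint, so they all restrict the same coordinate. Then $f$ depends on one argument only, a contradiction.

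Since $R$ is not a product, there are $\vec u,\vec v\in R$ and $j$ such that replacing $u_j$ by $v_j$ in $\vec u$ gives a tuple outside $R$. For bits $x,y$, define a tuple $\vec w$ as follows. Its $j$-th entry comes from $\vec u$ if $x=0$ and from $\vec v$ if $x=1$. Its other entries are chosen in the same way by $y$. Tables compute $\vec w$, so a loop can check $Q(x,y):=R(\vec w)$.

The formulas $Q(0,0)$ and $Q(1,1)$ are true, and $Q(1,0)$ is false. Hence checking both $Q(x,y)$ and $Q(y,x)$ checks $x=y$.

A loop can now check that two bits are not both $1$. It chooses $r={?}$, computes by tables the truth values of $r=1$ and $r=2$, and checks that they equal the first and the second bit, respectively.

For $d,n\ge1$, run $\mathrm{Mark}(a,d,n)$ and $\mathrm{Mark}(b,d+1,n)$. Assume $a[n]=b[n]=1$, and check for $i=1..n-1$ that $a[i]$ and $b[i]$ are not both $1$. This can succeed exactly when $n=\mathrm{lcm}(d,d+1)=d^2+d$. ∎

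**Lemma 5.4.** *If some composition $g$ of functions $v\mapsto f(v,\dots,v)$, with $f\in\mathcal F$, does not have finite order, then multiplication is programmable.*

*Proof.* If every orbit of $g$ had at most $k$ elements, we would have $g^k=g^{k+k!}$. So the orbits are of unbounded size. Consequently, for every $k$ there are $v,z$ such that $k$ is the least number with $g^k(v)=z$.

For $d,n\ge1$, let $\mathrm{Hit}(d,n)$ be the following program. It allocates $a[0..n+d]$, fills it with $v$, and runs "for $i=0..n$ do $a[i+d]=g(a[i])$". Now $a[i]=g^{\lfloor i/d\rfloor}(v)$. It then checks $a[i]\ne z$ for $i=0..n-1$ and assumes $a[n]=z$.

This succeeds exactly when the orbit of $v$ reaches $z$, and $n$ is $d$ times the number of steps needed to reach it first. Hence

$$v={?};\ z={?};\ \mathrm{Hit}(1,k);\ \mathrm{Hit}(d,n)$$

can succeed exactly when $n=kd$. ∎

### 5.3 Strides

**Lemma 5.5.** *If $S$ contains two different strides of the same sign, then squaring is programmable.*

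*Proof.* Write the strides as $c\alpha$ and $c\beta$, with $\alpha>\beta\ge1$ coprime, and put $\gamma=\alpha/\beta$. All arithmetic variables in the relations below range over positive integers. Write $x\sim y$ if $x/y$ is an integer power of $\gamma$.

*The relation $\sim$ is programmable.* Put $n=x+y$ and allocate $a[0..\alpha n+\alpha]$ with the new spacing $c$. A loop over $i=0..n$ with $\alpha$ stores sets $a[\alpha i+l]=\alpha i+l$ for $0\le l<\alpha$. Then run

$$\text{for } i=1..n\text{ do } a[\alpha i]=a[\beta i].$$

Only the strides $c\alpha$ and $c\beta$ occur. Cell $\beta i$ can be written only in iteration $\beta i/\alpha$, which is before iteration $i$. So, for $1\le u\le\alpha n$, the final value of $a[u]$ is obtained from $u$ by dividing by $\gamma$ as long as the number is divisible by $\alpha$.

Thus $a[x]=a[y]$ implies $x\sim y$. Conversely, if $x=\gamma^ky$ with $k\ge0$, then $\alpha^k\mid x$, and $k$ such divisions lead from $x$ to $y$. So $a[x]=a[y]$. The case $k<0$ is symmetric. The final comparison is made outside the loops.

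*Equality of two ratios is programmable.* Let $E(u,v,X,Y)$ be

$$u+\beta X\sim v+\beta Y\quad\land\quad u+(\beta+1)X\sim v+(\beta+1)Y.$$

It holds if $u/v=X/Y$ and $X\sim Y$. Conversely, suppose that it holds. Then the quotient of

$$1+\frac{X}{u+\beta X}\qquad\text{and}\qquad1+\frac{Y}{v+\beta Y}$$

is a power of $\gamma$. Both numbers lie strictly between $1$ and $1+1/\beta\le\gamma$. So they are equal, which gives $u/v=X/Y$.

*Some arbitrarily large squares are programmable.* Two numbers $X,Y$ are coprime exactly when $X\mid z$ and $Y\mid z+1$ for some $z$. This is programmable by Lemma 5.1. Let $\mathrm{Sq}(X,U)$ be

$$\exists Y,V,W\,\bigl(\gcd(X,Y)=1\land\gcd(U,W)=1\land E(U,V,X,Y)\land E(V,W,X,Y)\bigr).$$

It implies $U/W=X^2/Y^2$ with both fractions in lowest terms, so $U=X^2$. It holds for $X=\alpha^k$ and $U=\alpha^{2k}$, with $Y=\beta^k$, $V=(\alpha\beta)^k$ and $W=\beta^{2k}$.

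*Squaring is programmable.* We claim that $y=x^2$ exactly when there are $X,U,w$ with

$$\mathrm{Sq}(X,U),\quad x\mid w,\quad x+1\mid w,\quad X-x>w,\quad X-x>y,\quad X-x\mid U-y.$$

These conditions give $y\equiv X^2\equiv x^2\pmod{X-x}$. They also give $x^2<w<X-x$ and $y<X-x$, so $y=x^2$. For the converse, take $w=x(x+1)$ and let $X$ be a large power of $\alpha$. ∎

## 6 Classification of Loop Languages

### 6.1 Classification Theorem

We combine the results of the previous sections.

**Theorem 6.1 (Classification).** *For each language $\mathcal L(S,\mathcal F,\mathcal R)$ of Section 5.1, the following are equivalent.*

1. *Validity of triples whose postconditions satisfy the size condition is decidable.*
2. *Validity of triples $\{\mathrm{Emp}\}P\{\mathrm{True}\}$ is decidable.*
3. *All of the following hold:*
   - *$S$ has at most one positive and at most one negative element;*
   - *each $f\in\mathcal F$ depends on at most one argument, and every composition of the functions $v\mapsto f(v,\dots,v)$ has finite order;*
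   - *each relation in $\mathcal R$ is a product.*

*Proof.* Statement (2) is a special case of (1). If (3) fails, then one of Lemmas 5.3, 5.4 and 5.5 applies, and Lemma 5.2 refutes (2).

Assume (3). Replace each operation by the corresponding unary operation on its relevant argument. Replace each check of a product by consecutive checks of its projections. This does not change the meaning of the program.

A composition that contains a table has finite range, and hence finite order. The other compositions have finite order by (3). So every loop is now a sweep, and Theorem 3.5 gives (1). ∎

**Remark 6.2.** Multiplication also appears if we freely allow any of the following features, which Section 2.2 excludes. Nested loops and steps of variable size compute products directly. A counter whose step depends on a register can count the marks left by $\mathrm{Mark}(a,d,n)$, which yields $\lfloor n/d\rfloor$. A load through a register can follow $k$ links in an array whose $i$-th cell points to its $(i+d)$-th cell, which yields $kd$.

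### 6.2 The Other Condition on Postconditions

Brotherston, Gorogiannis and Kanovich [4] decide entailment under a different condition: no existential variable of the succedent occurs on the right of $\mapsto$. This condition does not extend from entailments to triples.

**Proposition 6.3.** *Validity of triples is undecidable for postconditions in which no existential variable occurs on the right of $\mapsto$. This holds even if all loops are sweeps with stride $1$ and without operations, and no array has a content test.*

*Proof.* As in Lemma 5.2, solvability is undecidable for systems that consist of a Presburger formula $\Pi$ and equations $n_l=d_l(d_l+1)$, for $1\le l\le k$, over positive integers.

Take the precondition $\mathrm{Arr}(1,e)$. The program chooses positive values satisfying $\Pi$. It runs $\mathrm{Mark}(a_l,d_l,n_l)$ and $\mathrm{Mark}(b_l,d_l+1,n_l)$ with stride $1$. Instead of allocating the arrays, it chooses them as disjoint parts of $[1,e]$ with $a_l<b_l$. Finally it assumes $a_l[n_l]=b_l[n_l]=1$ for all $l$. It never faults.

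The postcondition is the disjunction over $l$ of

$$\begin{aligned}\exists i\,\bigl(0<i<n_l\ \land\ &\mathrm{Arr}(1,a_l+i-1)*(a_l+i)\mapsto1*\mathrm{Arr}(a_l+i+1,b_l+i-1)\\ &*(b_l+i)\mapsto1*\mathrm{Arr}(b_l+i+1,e)\bigr).\end{aligned}$$

It fails in a final state exactly when every $n_l$ is the least common multiple of $d_l$ and $d_l+1$. Since $e$ may be arbitrarily large, the triple is invalid exactly when the system has a solution. ∎

## 7 Conclusion

We have proved that Hoare triples and termination are decidable for flat programs whose loops are sweeps, with arbitrary aliasing and with postconditions that satisfy the size condition. The proof splits each loop into boundedly many periodic zones and collapses the chains of copies in each zone by taking remainders. We have also proved that, among the languages $\mathcal L(S,\mathcal F,\mathcal R)$, the sweep conditions characterize decidable memory safety.

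The complexity of the problem remains to be determined. Our assertions have no list predicates, so Theorem 3.5 does not include the result of [10] on arrays with lists. Whether it extends to quantifier-free assertions with lists is left open.
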